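\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nrm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Tolerance and Optimal Communication for Federated Learning with Alternating Periods of Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed federated learning, clients take a fixed number of gradient steps on their own data, after which their servers take a fixed number of consensus steps over a graph. Bhattacharyya and Kalaimani showed that this DFL algorithm approaches the ideal model up to a tolerance, provided that the gradients are bounded and the step size is inversely proportional to the length of the local period. We remove both conditions. For $\mu$-strongly convex and $L$-smooth risks, any step size up to $1/L$ and any period lengths, we determine the worst-case tolerance up to a universal constant. We then add a known client-side correction, which needs no additional messages and makes the tolerance zero, and we determine its linear rate up to a universal constant. With a suitable local period, accuracy $\varepsilon$ takes $O(\sqrt{\kappa/\delta}\log(1/\varepsilon))$ communication rounds, where $\kappa=L/\mu$ and $\delta$ is the spectral gap. This order is optimal among decentralized first-order methods. In particular, a deterministic number of plain local gradient steps accelerates communication, which was previously established for random local periods.
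\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{F}{ederated} learning \cite{mcmahan} fits one model to data that stay with their owners. Communication is usually its main cost, so clients take many gradient steps between two exchanges \cite{kairouz}. When the clients belong to different institutions or regions, it is natural to give each group its own server and to let neighbouring servers average their models \cite{sun,BK}.

The DFL (Distributed Federated Learning) algorithm of Bhattacharyya and Kalaimani \cite{BK} is of this kind. An epoch consists of $T_C$ client steps of size $\gamma$ and $T_S$ consensus steps among $M$ servers. Write $\tau=\gamma T_C$, let $\sigma=1-\delta$ be the contraction factor of one consensus period, and let $\kappa=L/\mu$ be the condition number. Theorem~1 of \cite{BK} assumes that $\tau<1/L$ and that all gradients are bounded by $\theta$. It places every server asymptotically within an explicit tolerance $\epsilon$ of the ideal model, and the formula given there satisfies
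\begin{equation}\label{eq:old}
\epsilon\ \ge\ \kappa\theta\tau/\delta+\sqrt M\,\sigma\theta\tau/\delta .
\end{equation}
We ask what the true tolerance is, and how fast the same schedule can reach the ideal model itself.

On the first question, the limiting error of nested gradient and consensus steps is studied in \cite{berahas,koloskova,larsson}. For small steps, $\tau=O(\delta/L)$, the analysis of Koloskova et al.\ \cite{koloskova} already replaces $\kappa\theta$ by $\sqrt\kappa\,\zeta$ in the mean-square sense, where $\zeta$ measures the client gradients at the optimum only. For one server and quadratic risks, Wang \cite{wang}, following \cite{charles}, recently found the exact worst-case error. That work treats non-quadratic risks for proximal local updates, but not for gradient steps, and has no server graph.

On the second question, the error can be removed by control variates, as in SCAFFOLD \cite{scaffold}, VRL-SGD \cite{vrl} and, over graphs, Local Exact-Diffusion (LED) \cite{led}. The general strongly convex analyses \cite{scaffold,led,mangold} require $\tau=O(1/L)$. They therefore give at best order $\kappa\log(1/\varepsilon)$ epochs, however large $T_C$ is. Longer local periods have been analysed for quadratic risks \cite{mangoldquad} and under Hessian similarity \cite{tovmasyan}. ProxSkip \cite{proxskip} achieves acceleration without such assumptions by making the length of the local period \emph{random}. With one consensus step per communication, its bound is $O((\sqrt{\kappa/\delta}+1/\delta)\log(1/\varepsilon))$ rounds in expectation. Guo et al.\ \cite{guo} extend this approach and point out that no reduction in communication complexity has been shown for the deterministic local steps of LED. Deterministic acceleration is known for other algorithms, which use momentum or regularized local subproblems \cite{scaman,kovalev,sadiev,grudzien}.

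The contributions of this paper are as follows.
\begin{itemize}
\item For the unmodified DFL algorithm we find the worst-case tolerance up to a universal constant, for all $\gamma\le1/L$, $T_C$ and $T_S$, with no bound on the gradients (Theorem~\ref{thm:plain}). It grows first linearly in $\tau/\delta$, then as a square root, and then saturates.

\item For DFL with the correction of \cite{vrl,led}, we prove linear convergence to the ideal model over the same range of parameters. The error contracts by $1-\Theta(\min\{\mu\tau,\delta/(L\tau)\})$ per epoch in the worst case (Theorem~\ref{thm:exact}).

\item Consequently $O(\sqrt{\kappa/\delta}\log(1/\varepsilon))$ epochs suffice for every $\kappa$ and $\delta$ (Corollary~\ref{cor:opt}). This answers the question in \cite{guo} for LED, removes both the randomness and the term $1/\delta$ from the ProxSkip bound, and matches the lower bound of \cite{scaman}. To our knowledge it is the first such guarantee for fixed periods of plain gradient steps. The optimality concerns communication: momentum methods such as \cite{kovalev} evaluate fewer gradients.
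\end{itemize}

\noindent\textit{Notations:} A prime denotes transposition, $\nrm{\cdot}$ the Euclidean or spectral norm, $\otimes$ the Kronecker product and $B^\dagger$ the pseudoinverse of $B$. The all-ones vector is $\one$, and $J_k:=\frac1k\one\one'\in\R^{k\times k}$. For $X,Y\in\R^{n\times d}$ we put $\ip XY:=\frac1n\operatorname{tr}(X'Y)$ and $|X|:=\ip XX^{1/2}$. The matrix $\Pi:=I-J_n$ acts on such arrays as an orthogonal projection.

Section~\ref{sec:prob} states the problem. Section~\ref{sec:res} gives the algorithm, the intermediate results and the main theorems. Section~\ref{sec:num} evaluates them on an example, and Section~\ref{sec:con} concludes.

\section{Problem Formulation}\label{sec:prob}
\subsection{System Model}
We use the architecture of \cite{BK}. There are $M$ servers with $N$ clients each, and $n:=MN$. The servers are the vertices of an undirected graph $\mathcal G$ and average with weights $A=(a_{ik})\in\R^{M\times M}$.

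\begin{assumption}\label{as:graph}
$\mathcal G$ is connected and $A$ is doubly stochastic, with $a_{ik}>0$ if $i=k$ or $i,k$ are neighbours, and $a_{ik}=0$ otherwise.
\end{assumption}

Then $A'A$ is positive semidefinite, stochastic and irreducible, so $\nrm{A-J_M}<1$. As $A^{T_S}-J_M=(A-J_M)^{T_S}$, for $T_S\ge1$ we have
\[
\sigma:=\nrm{A^{T_S}-J_M}<1,\qquad \delta:=1-\sigma\in(0,1].
\]
The next assumption is used only for the corrected algorithm.

\begin{assumption}\label{as:sym}
$A$ is symmetric and positive semidefinite.
\end{assumption}

It does not restrict the graph. After exchanging their weights with their neighbours once, the servers can replace $A$ by $(2I+A+A')/4$, which satisfies both assumptions.

\subsection{Distributed Federated Learning}
Client $j$ of server $i$ has a risk function $f^{ij}:\R^d\to\R$. The ideal model is
\[
w^*:=\arg\min_w\ \frac1n\sum_{i=1}^M\sum_{j=1}^Nf^{ij}(w).
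\]

\begin{assumption}\label{as:f}
Each $f^{ij}$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $0<\mu\le L$.
\end{assumption}

We set $\kappa:=L/\mu$ and measure heterogeneity by
\[
\zeta^2:=\frac1n\sum_{i,j}\nrm{\nabla f^{ij}(w^*)}^2 .
\]
A strongly convex function has unbounded gradient on $\R^d$, so the constant $\theta$ of \cite{BK} must be read as a bound on a region containing the iterates and $w^*$. With that reading, $\zeta\le\theta$.

\section{Results}\label{sec:res}
\subsection{Algorithm}
Algorithm~\ref{alg} has a switch $\beta\in\{0,1\}$. For $\beta=0$ the vectors $h^{ij}_p$ vanish and it is the DFL algorithm of \cite{BK}. For $\beta=1$ we call it \emph{corrected DFL}. The servers' work and the number and size of the messages are the same in both cases. The correction is not new: corrected DFL is LED \cite{led} with the mixing matrix $P$ defined below. For $M=1$ it is VRL-SGD \cite{vrl}, or SCAFFOLD in the form studied in \cite{mangold}, with exact gradients.

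\begin{algorithm}
\caption{DFL ($\beta=0$) and corrected DFL ($\beta=1$)}\label{alg}
\textbf{Given}: $A$, integers $T_C,T_S\ge1$, $\gamma>0$, $\tau:=\gamma T_C$\\
\textbf{Initialize}: $w^i_0=w_0$ and $h^{ij}_0=0$ for all $i,j$\\
\textbf{for} $p=0,1,2,\dots$ \textbf{do}\\
\hspace*{0.3cm}Each client sets $v^{ij}_0=w^i_p$ and, for $0\le t<T_C$,\\
\hspace*{0.9cm}$v^{ij}_{t+1}=v^{ij}_t-\gamma\big(\nabla f^{ij}(v^{ij}_t)-h^{ij}_p\big)$\\
\hspace*{0.3cm}Each server forms $w^i=\frac1N\sum_jv^{ij}_{T_C}$\\
\hspace*{0.3cm}The servers repeat $T_S$ times: $w^i\leftarrow\sum_ka_{ik}w^k$\\
\hspace*{0.3cm}Each server sends $w^i_{p+1}:=w^i$ to its clients\\
\hspace*{0.3cm}Each client sets $h^{ij}_{p+1}=h^{ij}_p+\frac\beta\tau\big(w^i_{p+1}-v^{ij}_{T_C}\big)$\\
\textbf{end for}
\end{algorithm}

\subsection{Intermediate Results}
Throughout this subsection Assumptions~\ref{as:graph} and~\ref{as:f} hold, $0<\gamma\le1/L$, and $T:=T_C$. For epoch $p$, define arrays in $\R^{n\times d}$ by their rows $(i,j)$:
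\begin{align*}
X_p&:\ w^i_p-w^*, & U_p&:\ \tau\big(h^{ij}_p-\nabla f^{ij}(w^*)\big),\\
Z_t&:\ v^{ij}_t-w^*, & E_t&:\ \nabla f^{ij}(v^{ij}_t)-\nabla f^{ij}(w^*).
\end{align*}
Thus $|X_p|^2=\frac1M\sum_i\nrm{w^i_p-w^*}^2$ and $|U_0|=\tau\zeta$. Put
\[
Y_p:=Z_T,\quad R_p:=\gamma\sum_{t<T}E_t,\quad P:=A^{T_S}\otimes J_N .
\]
Then $PJ_n=J_nP=J_n$, $\nrm P=1$ and $\nrm{P-J_n}=\sigma$. One epoch reads
\begin{equation}\label{eq:epoch}
\begin{gathered}
Y_p=X_p+U_p-R_p,\qquad X_{p+1}=PY_p,\\
U_{p+1}=U_p-\beta(I-P)Y_p .
\end{gathered}
\end{equation}
Optimality of $w^*$ gives $J_nU_0=0$, and hence $J_nU_p=0$ for all $p$.

Bounding how far a client drifts from its server is what usually forces $\tau=O(1/L)$. The first lemma avoids any such bound. It is the classical last-iterate estimate for gradient descent (see \cite{beck}), applied at a point that is not the local minimizer. An estimate of this type was used in \cite{tovmasyan} for another variant of SCAFFOLD. Here it matters that the term $\ip{U_p}{Y_p}$ has coefficient exactly $-2$, and that the term in $R_p$ is kept.

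\begin{lemma}\label{lem:key}
For either value of $\beta$ and every $p$,
\begin{equation}\label{eq:key}
(1+\mu\tau)|Y_p|^2-2\ip{U_p}{Y_p}+\frac{|R_p|^2}{L\tau}\le|X_p|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Fix a client and drop its indices. It runs gradient descent on $F(w):=f^{ij}(w)-h_p'w$. Let $g_t:=\nabla F(v_t)$ and $e_t:=g_t-\nabla F(w^*)$, which is its row of $E_t$. Since $F$ is convex and $L$-smooth and $\gamma\le1/L$, we have \cite[Thm.~2.1.5]{nesterov}
\begin{align}
g_t'(v_t-w^*)&\ge F(v_t)-F(w^*)+\tfrac1{2L}\nrm{e_t}^2,\nonumber\\
\gamma\nrm{g_t}^2&\le2\big(F(v_t)-F(v_{t+1})\big).\label{eq:desc}
\end{align}
Therefore
\begin{align*}
\nrm{v_{t+1}&-w^*}^2-\nrm{v_t-w^*}^2\\
&=-2\gamma g_t'(v_t-w^*)+\gamma^2\nrm{g_t}^2\\
&\le-2\gamma\big(F(v_{t+1})-F(w^*)\big)-\tfrac\gamma L\nrm{e_t}^2 .
\end{align*}
By \eqref{eq:desc}, $F(v_{t+1})\ge F(v_T)$ for $t<T$. Summing over $t$ gives
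\begin{multline*}
\nrm{v_T-w^*}^2+2\tau\big(F(v_T)-F(w^*)\big)\\
+\frac\gamma L\sum_{t<T}\nrm{e_t}^2\le\nrm{v_0-w^*}^2 .
\end{multline*}
Let $y,u,r$ be the client's rows of $Y_p,U_p,R_p$. As $\tau\nabla F(w^*)=-u$, strong convexity gives
\[
2\tau\big(F(v_T)-F(w^*)\big)\ge-2u'y+\mu\tau\nrm y^2 .
\]
By Cauchy--Schwarz, $\nrm r^2\le\tau\gamma\sum_{t<T}\nrm{e_t}^2$. Substituting both bounds and averaging over the clients gives \eqref{eq:key}.
\end{proof}

The next three lemmas concern the unmodified algorithm. They use the quantities
\begin{align}
s&:=\frac\tau\delta-\gamma=(\tau-\gamma)+\frac{\sigma\tau}\delta,\label{eq:s}\\
\Psi&:=\min\Big\{\sqrt\kappa\,s,\ \sqrt{s/\mu},\ 1/\mu\Big\}.\label{eq:Psi}
\end{align}
The three terms are the smallest for $s\le1/L$, for $1/L\le s\le1/\mu$ and for $s\ge1/\mu$, respectively. Equivalently,
\begin{equation}\label{eq:Psi2}
\Psi=\frac{\sqrt\kappa\,s}{\sqrt{\max\{1,Ls\}\max\{1,\mu s\}}}.
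\end{equation}

\begin{lemma}\label{lem:large}
Let $\beta=0$. There is an array $X_\infty$, independent of $w_0$, with
\begin{equation}\label{eq:contr}
|X_p-X_\infty|\le(1-\gamma\mu)^{pT_C}|X_0-X_\infty|
\end{equation}
for all $p$. It satisfies
\begin{equation}\label{eq:large}
|X_\infty|\le\zeta\min\Big\{\frac2\mu,\sqrt{\frac\tau{\mu\delta}}\Big\},\quad
|\Pi X_\infty|\le\frac{2\sigma\tau\zeta}\delta .
\end{equation}
\end{lemma}
\begin{proof}
The map $w\mapsto w-\gamma\nabla f^{ij}(w)$ is $(1-\gamma\mu)$-Lipschitz, being the gradient of the convex and $(1-\gamma\mu)$-smooth function $\frac12\nrm w^2-\gamma f^{ij}(w)$. As $\nrm P=1$, one epoch is a contraction with factor $(1-\gamma\mu)^T$. Its unique fixed point $X=X_\infty$ satisfies \eqref{eq:contr}.

Let $Y$ be the client output in an epoch started at $X$, so that $X=PY$. Then $J_nX=J_nY$ and $|\Pi X|\le\sigma|\Pi Y|$, whence
\[
|Y|^2-|X|^2\ge(1-\sigma^2)|\Pi Y|^2\ge\delta|\Pi Y|^2 .
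\]
Here $U_p=U_0=\Pi U_0$, so Lemma~\ref{lem:key} yields
\[
\delta|\Pi Y|^2+\mu\tau|Y|^2\le2\ip{U_0}Y\le2\tau\zeta|\Pi Y| .
\]
Dropping the second term on the left gives $|\Pi Y|\le2\tau\zeta/\delta$. Dropping the first gives $|Y|\le2\zeta/\mu$. Finally, $2\tau\zeta a-\delta a^2\le\tau^2\zeta^2/\delta$ for all real $a$, so $|Y|^2\le\tau\zeta^2/(\mu\delta)$. Since $|X|\le|Y|$ and $|\Pi X|\le\sigma|\Pi Y|$, \eqref{eq:large} follows.
\end{proof}

For small $s$ a drift argument gives a better bound.

\begin{lemma}\label{lem:small}
If $\beta=0$ and $Ls\le1/2$, then $|X_\infty|\le4\sqrt\kappa\,s\zeta$.
\end{lemma}
\begin{proof}
Consider an epoch started at $X=X_\infty$, with arrays $Z_t,E_t,Y,R$. Let $a$, $e$ and $\Delta$ be the root mean squares over $0\le t<T$ of $|Z_t|$, $|E_t|$ and $|Z_t-J_nX|$. From \eqref{eq:epoch}, $J_nR=J_n(X+U_0-Y)=0$, so $\sum_t\ip{E_t}{J_nX}=0$. Hence
\[
S:=\frac1T\sum_{t<T}\ip{E_t}{Z_t}=\frac1T\sum_{t<T}\ip{E_t}{Z_t-J_nX}\le e\Delta .
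\]
Cocoercivity of the gradients gives $S\ge e^2/L$, and strong convexity gives $S\ge\mu a^2$. Thus
\begin{equation}\label{eq:ea}
e\le L\Delta,\qquad a\le\sqrt\kappa\,\Delta .
\end{equation}
Next, $Z_t-X=\frac tTU_0-\gamma\sum_{l<t}E_l$, so $|Z_t-X|\le\gamma t\zeta+\gamma\sqrt{tT}\,e$. The mean of $tT$ over $0\le t<T$ is $T(T-1)/2\le(T-1)^2$. By Minkowski's inequality,
\begin{equation}\label{eq:drift}
\Big(\frac1T\sum_{t<T}|Z_t-X|^2\Big)^{1/2}\le(\tau-\gamma)(\zeta+e).
\end{equation}
Taking $t=T$ gives $|Y-X|\le\tau(\zeta+e)$. Together with $|\Pi X|\le\sigma|\Pi Y|\le\sigma|\Pi X|+\sigma|Y-X|$, this gives $|\Pi X|\le\sigma\tau(\zeta+e)/\delta$. Adding this bound to \eqref{eq:drift}, and using \eqref{eq:s} and \eqref{eq:ea},
\[
\Delta\le s(\zeta+e)\le s\zeta+\Delta/2 .
\]
So $\Delta\le2s\zeta$ and $e\le\zeta$. By \eqref{eq:ea} and \eqref{eq:drift},
\[
|X|\le a+(\tau-\gamma)(\zeta+e)\le2\sqrt\kappa\,s\zeta+2s\zeta\le4\sqrt\kappa\,s\zeta .\qedhere
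\]
\end{proof}

We now show that these bounds are attained up to a constant. The balance between the curvatures $\mu$ and $L$ is that of Wang's single-server example \cite{wang}. We add the server graph, and use rotated Hessians in place of unequal client weights.

\begin{lemma}\label{lem:hard}
Let $\beta=0$, $\kappa\ge4$ and $M$ even. For any $N,T_C,T_S,\gamma$ and any prescribed $\sigma\in[0,1)$ and $\zeta\ge0$, there are a matrix $A$ and quadratic risks on $\R^2$ with $|X_\infty|\ge\zeta\Psi/16$.
\end{lemma}
\begin{proof}
Choose $\xi\in\{\pm1\}^M$ with $\one'\xi=0$, and set $A=J_M+\sigma^{1/T_S}\xi\xi'/M$. This matrix satisfies Assumption~\ref{as:graph} on the complete graph, and $A^{T_S}=J_M+\sigma\xi\xi'/M$. The clients of a server with $\xi_i=\pm1$ receive the risk
\[
f_\pm(w)=\tfrac12w'H_\pm w\pm b'w,\qquad b=(\zeta,0)' .
\]
The symmetric matrix $H_\pm$ has eigenvalue $L$ on the unit vector $(c_1,\pm c_2)'$ and eigenvalue $\mu$ on its orthogonal complement, with $c_1,c_2>0$ chosen below. Then $w^*=0$ and the heterogeneity is $\zeta$.

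All iterates, and hence their limits, depend only on the sign $\xi_i$. At the fixed point write the client outputs as $y_\pm=\bar x\mp g/\delta$. The server models are then $x_\pm=\bar x\mp\sigma g/\delta$, and $T$ gradient steps give
\[
\pm g=x_\pm-y_\pm=\big(I-(I-\gamma H_\pm)^T\big)\big(x_\pm\pm H_\pm^{-1}b\big),
\]
where the superscript $T$ is a power. With $k_\lambda=k(\lambda):=(1-(1-\gamma\lambda)^T)^{-1}+\sigma/\delta$, this becomes
\begin{equation}\label{eq:two}
\bar x=\pm\big(k(H_\pm)g-H_\pm^{-1}b\big).
\end{equation}
For any function $\phi$, the matrix $\frac12(\phi(H_+)+\phi(H_-))$ is diagonal with first entry $c_1^2\phi(L)+c_2^2\phi(\mu)$. The matrix $\frac12(\phi(H_+)-\phi(H_-))$ has zero diagonal and off-diagonal entries $c_1c_2(\phi(L)-\phi(\mu))$. Subtracting the two equations \eqref{eq:two} thus gives $g=(g_1,0)'$ with
\[
g_1=\zeta\,\frac{c_1^2/L+c_2^2/\mu}{c_1^2k_L+c_2^2k_\mu}.
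\]
Adding them gives $\bar x=(0,\bar x_2)'$ with
\begin{align*}
\bar x_2&=c_1c_2\Big((k_L-k_\mu)g_1-\Big(\frac1L-\frac1\mu\Big)\zeta\Big)\\
&=\zeta c_1c_2\,\frac{k_L/\mu-k_\mu/L}{c_1^2k_L+c_2^2k_\mu}.
\end{align*}
Choose $c_1^2=k_\mu/(k_L+k_\mu)$ and put $\omega_\lambda:=\tau k_\lambda-1/\lambda$. Then
\begin{equation}\label{eq:xbar}
\bar x_2=\frac{\zeta\,(L\omega_L-\mu\omega_\mu)}{2\sqrt{\mu L(1+L\omega_L)(1+\mu\omega_\mu)}} .
\end{equation}
For $\lambda\in\{\mu,L\}$ and $q=1-\gamma\lambda\in[0,1)$, the identity $1-q^t=\gamma\lambda\sum_{l<t}q^l$ gives
\[
\omega_\lambda=\gamma\,\frac{\sum_{l<T}(T-1-l)q^l}{\sum_{l<T}q^l}+\frac{\sigma\tau}\delta .
\]
Both $T-1-l$ and $q^l$ are nonincreasing in $l$. By Chebyshev's sum inequality the quotient of sums lies in $[(T-1)/2,\,T-1]$, so $s/2\le\omega_\lambda\le s$. As $\kappa\ge4$, we get $L\omega_L-\mu\omega_\mu\ge Ls/4$. By \eqref{eq:xbar} and \eqref{eq:Psi2},
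\[
|X_\infty|\ge\nrm{\bar x}\ge\frac{\zeta\sqrt\kappa\,s}{8\sqrt{(1+Ls)(1+\mu s)}}\ge\frac{\zeta\Psi}{16}.\qedhere
\]
\end{proof}

We turn to corrected DFL. Under Assumption~\ref{as:sym}, $P$ is symmetric and $0\preceq P\preceq I$. The matrix $B:=I-P$ has kernel spanned by $\one$, its other eigenvalues lie in $[\delta,1]$, and $B^\dagger B=\Pi$. With $|U|_*^2:=\ip U{B^\dagger U}$ we therefore have
\begin{equation}\label{eq:star}
|B^\dagger U|^2\le|U|_*^2/\delta,\qquad|U|_*^2\le|U|^2/\delta .
\end{equation}
Define
\[
V_p:=|X_p|^2+|U_p|_*^2,\qquad C_p:=\ip{X_p}{B^\dagger U_p}.
\]
The function $V_p$ is the usual primal--dual energy \cite{nids,proxskip,mangold}. The next lemma shows that it decreases however long the local period is.

\begin{lemma}\label{lem:energy}
Let $\beta=1$ and let Assumption~\ref{as:sym} hold. Then
\begin{align}
V_{p+1}-V_p&\le-\mu\tau|Y_p|^2-|R_p|^2/(L\tau),\label{eq:V}\\
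C_{p+1}-C_p&=|U_{p+1}|_*^2-\ip{X_p}{\Pi Y_p}\nonumber\\
&\qquad-\ip{R_p}{B^\dagger U_{p+1}}.\label{eq:C}
\end{align}
\end{lemma}
\begin{proof}
Since $U_{p+1}=U_p-BY_p$ and $\Pi U_p=U_p$,
\[
|U_{p+1}|_*^2=|U_p|_*^2-2\ip{U_p}{Y_p}+\ip{Y_p}{BY_p}.
\]
Also $|X_{p+1}|^2=\ip{Y_p}{P^2Y_p}$ and $P^2+B\preceq P+B=I$. Hence
\[
V_{p+1}\le|Y_p|^2-2\ip{U_p}{Y_p}+|U_p|_*^2,
\]
and Lemma~\ref{lem:key} gives \eqref{eq:V}. By \eqref{eq:epoch}, $X_{p+1}-U_{p+1}=Y_p-U_p=X_p-R_p$. Therefore
\[
C_{p+1}=\ip{X_p+U_{p+1}-R_p}{B^\dagger U_{p+1}}.
\]
As $\ip{X_p}{B^\dagger U_{p+1}}=C_p-\ip{X_p}{\Pi Y_p}$, this is \eqref{eq:C}.
\end{proof}

Inequality \eqref{eq:V} shows no decrease in $U_p$. Identity \eqref{eq:C} supplies one, in the same norm $|\cdot|_*$ that appears in $V_p$, and this is why our bound has no additive term $1/\delta$. Adding a cross term to an energy is a standard device for primal--dual dynamics; see, e.g., \cite{quli}. Let
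\begin{equation}\label{eq:m}
m:=\min\Big\{\mu\tau,\ \frac\delta{L\tau}\Big\}.
\end{equation}
A minimum is at most the geometric mean, so $m\le\sqrt{\delta/\kappa}\le\sqrt\delta\le1$.

\begin{lemma}\label{lem:lyap}
Let $\beta=1$ and let Assumption~\ref{as:sym} hold. Then $\Phi_p:=V_p+\frac m4|X_p|^2-\frac m2C_p$ satisfies
\[
\tfrac34V_p\le\Phi_p\le\tfrac32V_p,\qquad\big(1+\tfrac m3\big)\Phi_{p+1}\le\Phi_p .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:star} and $m\le\sqrt\delta$, the absolute value of $\frac m2C_p$ is at most $\frac12|X_p|\,|U_p|_*\le\frac14V_p$. Since $m\le1$,
\begin{equation}\label{eq:equiv}
\tfrac34V_p\le\Phi_p\le\tfrac32|X_p|^2+\tfrac54|U_p|_*^2,
\end{equation}
which gives the first claim. Young's inequality and \eqref{eq:star} give
\begin{align*}
\frac m2\ip{X_p}{\Pi Y_p}&\le\frac m4|X_p|^2+\frac m4|Y_p|^2,\\
\frac m2\ip{R_p}{B^\dagger U_{p+1}}&\le\frac{|R_p|^2}{L\tau}+\frac{m^2L\tau}{16\delta}|U_{p+1}|_*^2 .
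\end{align*}
The last coefficient is at most $m/16$ by \eqref{eq:m}. When these bounds are combined with Lemma~\ref{lem:energy}, the terms in $X_p$ and $R_p$ cancel:
\begin{align*}
\Phi_{p+1}-\Phi_p&\le-\Big(\mu\tau-\frac m4\Big)|Y_p|^2+\frac m4|X_{p+1}|^2\\
&\qquad-\frac{7m}{16}|U_{p+1}|_*^2\\
&\le-\frac m2|X_{p+1}|^2-\frac{7m}{16}|U_{p+1}|_*^2 .
\end{align*}
The second step uses $\mu\tau\ge m$ and $|Y_p|\ge|X_{p+1}|$. By \eqref{eq:equiv} and $\frac7{16}\ge\frac5{12}$, the right side is at most $-\frac m3\Phi_{p+1}$.
\end{proof}

\subsection{Main Results}
The first theorem gives the tolerance of the algorithm of \cite{BK}.

\begin{theorem}\label{thm:plain}
Let Assumptions~\ref{as:graph} and~\ref{as:f} hold. Run DFL with any $T_C,T_S\ge1$ and $0<\gamma\le1/L$, and let $s$ and $\Psi$ be as in \eqref{eq:s} and \eqref{eq:Psi}.

(a) Each $w^i_p$ converges to a limit $w^i_\infty$, at the linear rate \eqref{eq:contr}, and
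\begin{align}
\Big(\frac1M\sum_{i}\nrm{w^i_\infty-w^*}^2\Big)^{1/2}&\le4\zeta\Psi,\label{eq:rms}\\
\max_i\nrm{w^i_\infty-w^*}&\le4\zeta\Psi+\frac{2\sqrt M\sigma\tau\zeta}\delta .\label{eq:max}
\end{align}

(b) If $\kappa\ge4$ and $M$ is even, then for all values of $N,T_C,T_S,\gamma,\sigma,\zeta$ there is an instance in which the left side of \eqref{eq:rms} is at least $\zeta\Psi/16$.
\end{theorem}
\begin{proof}
Convergence is in Lemma~\ref{lem:large}, and the left side of \eqref{eq:rms} is $|X_\infty|$. If $Ls\le1/2$, then $\Psi=\sqrt\kappa\,s$ and Lemma~\ref{lem:small} gives \eqref{eq:rms}. If $Ls>1/2$, then $\gamma<2s$ and $\tau/\delta=s+\gamma\le3s$. Lemma~\ref{lem:large} then gives $|X_\infty|\le\zeta\min\{2/\mu,\sqrt{3s/\mu}\}$. In this case also $\sqrt{3s/\mu}\le\sqrt{6\kappa}\,s$, so \eqref{eq:rms} holds again.

Each row of $J_nX_\infty$ has norm at most $|X_\infty|$. Each row of $\Pi X_\infty$ is repeated $N$ times, so its norm is at most $\sqrt M|\Pi X_\infty|$. With \eqref{eq:large} this gives \eqref{eq:max}. Part (b) is Lemma~\ref{lem:hard}.
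\end{proof}

Since $\Psi\le\sqrt\kappa\,\tau/\delta$, the bound \eqref{eq:max} replaces $\theta$ by $\zeta$ and $\kappa$ by $\sqrt\kappa$ in \eqref{eq:old}, up to constants, and it allows a step size $T_C$ times larger. Part (b) shows that no analysis can improve the order of \eqref{eq:rms}. The correction removes the error altogether.

\begin{theorem}\label{thm:exact}
Let Assumptions~\ref{as:graph}--\ref{as:f} hold. Run corrected DFL with any $T_C,T_S\ge1$ and $0<\gamma\le1/L$, and let $m=\min\{\mu\tau,\delta/(L\tau)\}$.

(a) For every $p\ge0$,
\begin{multline}\label{eq:main}
\frac1M\sum_i\nrm{w^i_p-w^*}^2\\
\le2\Big(1+\frac m3\Big)^{-p}\Big(\nrm{w_0-w^*}^2+\frac{\tau^2\zeta^2}\delta\Big).
\end{multline}

(b) For every such $A,N,T_C,T_S,\gamma$ with $\sigma>0$, there are quadratic risks on $\R$ satisfying Assumption~\ref{as:f}, and a point $w_0$, for which
\[
\limsup_{p\to\infty}\Big(\frac1M\sum_i\nrm{w^i_p-w^*}^2\Big)^{1/(2p)}\ge1-2m .
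\]
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:lyap},
\[
|X_p|^2\le V_p\le\tfrac43\Phi_p\le2(1+m/3)^{-p}V_0 .
\]
By \eqref{eq:star}, $V_0\le\nrm{w_0-w^*}^2+\tau^2\zeta^2/\delta$.

(b) If $m=\mu\tau$, take $f^{ij}(w)=\mu w^2/2$ and $w_0=1$. All clients agree at all times, so the corrections stay zero and $|X_p|^{1/p}=(1-\gamma\mu)^{T_C}\ge1-m$.

If $m=\delta/(L\tau)$, let $\xi\perp\one$ be an eigenvector of $A^{T_S}$ with eigenvalue $\sigma$. Take $f^{ij}(w)=Lw^2/2-\xi_iw$ and $w_0=w^*=0$. Put $q=(1-\gamma L)^{T_C}\in[0,1)$ and $\varphi=(1-q)/(L\tau)$. The local period gives $Y_p=qX_p+\varphi U_p$. Hence $X_p=x_p\,\xi\otimes\one$ and $U_p=u_p\,\xi\otimes\one$, where $(x_0,u_0)=(0,\tau)$ and
\[
\begin{pmatrix}x_{p+1}\\u_{p+1}\end{pmatrix}
=\begin{pmatrix}\sigma q&\sigma\varphi\\-\delta q&1-\delta\varphi\end{pmatrix}
\begin{pmatrix}x_p\\u_p\end{pmatrix}.
\]
Let $\rho_1,\rho_2\in\mathbb C$ be the eigenvalues of this matrix, with $|\rho_2|\le|\rho_1|$. Its determinant and trace give
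\[
\rho_1\rho_2=\sigma q,\qquad(1-\rho_1)(1-\rho_2)=\delta\varphi .
\]
The first identity implies $|1-\rho_2|\ge1-\sqrt q\ge(1-q)/2$. The second then implies $|1-\rho_1|\le2\delta/(L\tau)=2m$. By the Cayley--Hamilton theorem and $x_0=0$,
\[
\sum_{p\ge0}x_pz^p=\frac{x_1z}{(1-\rho_1z)(1-\rho_2z)},\qquad x_1=\sigma\varphi\tau\ne0 .
\]
The radius of convergence is $1/|\rho_1|$, so $\limsup_p|x_p|^{1/p}=|\rho_1|\ge1-2m$.
\end{proof}

The best local period is the one that balances the two terms of $m$.

\begin{corollary}\label{cor:opt}
Under Assumptions~\ref{as:graph}--\ref{as:f}, run corrected DFL with
\[
T_C=\big\lceil\sqrt{\kappa\delta}\,\big\rceil,\qquad\gamma=\frac1{T_C}\sqrt{\frac\delta{\mu L}} .
\]
Let $D:=\nrm{w_0-w^*}^2+\zeta^2/(\mu L)$. Then $\nrm{w^i_p-w^*}\le\varepsilon$ for every server $i$ whenever
\[
p\ge4\sqrt{\kappa/\delta}\,\ln\big(2MD/\varepsilon^2\big).
\]
\end{corollary}
\begin{proof}
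These choices give $\gamma\le1/L$, $\tau^2=\delta/(\mu L)$ and $m=\sqrt{\delta/\kappa}$. As $\ln(1+m/3)\ge m/4$ for $0\le m\le1$, \eqref{eq:main} gives $\nrm{w^i_p-w^*}^2\le2MD\exp(-mp/4)$.
\end{proof}

\begin{remark}[Optimality]
For $T_S=1$ an epoch uses one round of server communication. Scaman et al.\ \cite{scaman} show that, in the worst case over networks with spectral gap $\delta$ and over risks with condition number $\kappa$ in unrestricted dimension, a black-box decentralized method needs $\Omega(\sqrt{\kappa/\delta}\log(1/\varepsilon))$ such rounds. Corollary~\ref{cor:opt} attains this order, using $O((\kappa+\sqrt{\kappa/\delta})\log(1/\varepsilon))$ gradients per client. Long local periods are necessary for this. If $\tau\le1/L$, the first example in Theorem~\ref{thm:exact}(b) has error at least $(1-1/\kappa)^p$.
\end{remark}

\begin{remark}[Special cases]
For $N=1$ the results apply to LED. For $M=1$ we have $\delta=1$, so SCAFFOLD in the form of \cite{mangold}, with exact gradients and exactly $\lceil\sqrt\kappa\,\rceil$ local steps, needs $O(\sqrt\kappa\log(1/\varepsilon))$ rounds. For $N=T_C=T_S=1$ the algorithm is NIDS \cite{nids}. The step $\gamma=\min\{1/L,\sqrt{\delta/(\mu L)}\}$ then gives $O((\kappa+\sqrt{\kappa/\delta})\log(1/\varepsilon))$ iterations, against $O((\kappa+1/\delta)\log(1/\varepsilon))$ in \cite{nids}.
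\end{remark}

\begin{remark}[Fewer client--server rounds]
The proof of \eqref{eq:main} uses only that $A^{T_S}$ is symmetric, fixes $\one$, and has its other eigenvalues in $[0,1-\delta]$. It therefore allows Chebyshev consensus as in \cite{scaman}. Suppose $\delta_1:=1-\nrm{A-J_M}<1$. Let $\mathcal T$ be the Chebyshev polynomial of degree $T_S=\lceil\delta_1^{-1/2}\rceil$, and replace $A^{T_S}$ by $\pi(A)/\pi(1)$, where $\pi(t)=1+\mathcal T(2t/(1-\delta_1)-1)$. We have $0\le\pi\le2$ on $[0,1-\delta_1]$, and $\pi(1)\ge4$ because $\mathcal T(1+x)\ge1+T_S^2x$ for $x\ge0$. So Corollary~\ref{cor:opt} applies with $\delta=1/2$. It gives $O(\sqrt\kappa\log(1/\varepsilon))$ client--server rounds together with $O(\sqrt{\kappa/\delta_1}\log(1/\varepsilon))$ server--server rounds.
\end{remark}

\section{Numerical Example}\label{sec:num}
The figures below are evaluations of the formulas above, not simulations. Take $\mu=1$, $L=10^4$, $\zeta=1$ and $\delta=1/4$. Corollary~\ref{cor:opt} selects $T_C=50$ and $\gamma=10^{-4}$. For this period the theorem of \cite{BK} would require $\gamma<2\cdot10^{-6}$.

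For DFL we have $s=0.0199$ and $\Psi\approx0.141$. The limiting root-mean-square error is thus below $0.57$ on every instance. By \eqref{eq:xbar}, the average model in the instance of Lemma~\ref{lem:hard} has error about $0.070$.

For corrected DFL the limiting error is zero and $m=0.005$. The bound \eqref{eq:main} on the squared error halves about every $420$ epochs. Under the restriction $\tau\le1/L$, the squared error in the first example of Theorem~\ref{thm:exact}(b) needs more than $3400$ epochs to halve. The ratio between these two counts grows like $\sqrt\kappa$.

\section{Conclusion}\label{sec:con}
We determined the worst-case tolerance of the DFL algorithm and the worst-case rate of its corrected form, both up to universal constants, for all period lengths and all step sizes up to $1/L$. The two results rest on one inequality for a whole local period. With the correction, a fixed alternation of gradient steps and consensus steps reaches the ideal model with the optimal order of communication. Our analysis assumes exact gradients, full participation and a fixed graph, and the corrected algorithm uses symmetric weights. Whether the same rate survives without these conditions is left open.

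\end{document}
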